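\documentclass[fleqn,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ai}{Ai}

\title{Blow-Up of the Sine-Gordon Equation from Smooth Data in All Dimensions $d\ge 12$,
with Consequences for Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error estimates for physics-informed neural networks (PINN) applied to the Sine-Gordon equation
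assume a classical solution on the time interval of interest. Such a solution is known to exist
globally in $\R^d$ for $d\le 9$. Tao constructed singularities in dimensions $d\ge 11$ for a
system with a specially designed nonlinearity, and left the Sine-Gordon equation itself open. We
prove that in every dimension $d\ge12$ there are smooth compactly supported data for which the
solution of $u_{tt}-\Delta u+\sin u=0$ becomes unbounded in finite time. The finite-energy
solution is not even locally in $L^{15}$ in space-time, and we determine its profile along a
sequence of scales. The singularity is built from a two-frequency radial wave which regenerates
itself at a much smaller scale through two fold caustics. For these data, the $L^2$ error of any
$\tanh$ network is bounded below by a negative power of its width times its weight bound.
\end{abstract}

\noindent Keywords: {\em Sine-Gordon equation; finite-time blow-up; caustic; physics informed
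neural network; error estimate}

\section{Introduction}

A main reason for the interest in neural-network solvers for partial differential equations is the
prospect of using them in high dimensions. The physics-informed neural network (PINN) method
\cite{RPK} is among the most popular of these solvers, and its errors have been analyzed for many
equations; see e.g.\ \cite{MM,DJM,ZMM}. Such an analysis typically joins a stability estimate to
bounds for approximation and quadrature errors. The last two rest on the smoothness of the exact
solution.

Qian, Zhang, Huang and Dong \cite{QZHD} carry out this program for equations of second order in
time, with theorems stated in every dimension $d$. For the Sine-Gordon equation they find the
available regularity theory incomplete, and they assume that a classical solution exists on some
interval $[0,T]$ \cite[Section 4.1]{QZHD}. For smooth compatible data this is true when $T$ is
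small. It is natural to expect it for every $T$. Indeed, $\sin u$ is bounded together with all its
derivatives, the energy is nonnegative and conserved, and finite-energy solutions are unique and
global.

For $d\le9$ the expectation is correct. This follows from the work of Heinz, Pecher, Brenner and
von Wahl; see \cite{Pecher,BvW} and \cite[Appendix A]{Tao}. Tao \cite{Tao} showed that for
$d\ge11$ there is a system $\Box u=f(u)$ of two equations, with all derivatives of $f$ bounded,
whose solutions can blow up. He first writes down the solution and then defines $f$ to fit it. As
he points out, this does not decide the question for his model example, the Sine-Gordon equation.
Blow-up has since been proved for defocusing wave equations with supercritical power
nonlinearities \cite{SWZ1,SWZ2,CIP}. Those results concern rapidly growing nonlinearities and do
not cover $\sin u$.

In this paper we treat the Sine-Gordon equation itself, without a linear mass term or a source. We
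obtain the following results.
\begin{itemize}
\item In every dimension $d\ge12$, some $C_c^\infty$ data produce a solution that is unbounded in
finite time. The time and the support of the data can be taken arbitrarily small.
\item For $d=12$ the data are radial, and rescalings of the finite-energy solution converge to a
free wave with exactly two frequencies.
\item For these data, every sequence of networks that converges to the solution in $L^2$ is
unbounded in the maximum norm, with an explicit rate.
\end{itemize}

The idea of a cascade through doubly exponentially growing frequencies, and the counting of
exponents behind it, are Tao's. With a prescribed nonlinearity, the new difficulty is that $\sin u$
generates many waves which cannot be chosen, and each may start a cascade of its own. We arrange
that at every step two of these waves come from fold caustics, which makes them stronger than the
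rest by a power of the amplitude. The two together reproduce the wave that generated them, and
the rest are too weak to sustain a cascade. The Airy asymptotics at a fold are classical
\cite{Ludwig,Hor}. The data are selected by a finite-dimensional topological argument, a familiar
device in blow-up constructions (see e.g.\ \cite{MZ}). No step relies on computer calculations.

Section \ref{sec:main} states the results. Section \ref{sec:wave} constructs the two-frequency
wave. Section \ref{sec:cascade} estimates the errors in one step of the cascade, and Section
\ref{sec:select} selects the data and proves the main theorems. Section \ref{sec:concl} contains
closing remarks. Three auxiliary lemmas are proved in the appendix (Section \ref{sec:app}).

\section{The Sine-Gordon Equation and Main Results}\label{sec:main}

\subsection{Sine-Gordon Equation}

For constants $\varepsilon,a>0$ consider
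\begin{equation}\label{SG}
u_t=v,\qquad \varepsilon^2v_t=a^2\Delta u-\sin u,\qquad (u,v)|_{t=0}=(\psi_1,\psi_2),
\end{equation}
either in $D=\R^d$, or in a bounded domain $D\subset\R^d$ with $u=0$ on $\partial D$. This is the
problem of \cite[Section 4]{QZHD} with $g(u)=\sin u$ and $\varepsilon_1=f=u_d=0$. Put
$\Omega=D\times(0,T)$.

We use the following standard facts \cite{Sogge,Tao}. Since $\sin$ is Lipschitz, data in
$H^1_0\times L^2$ give a unique global solution $(u,v)\in C(\R;H^1_0\times L^2)$, the
\emph{finite-energy solution}. It depends continuously on the data and has finite speed of
propagation. For $C_c^\infty(\R^d)$ data it is smooth on a maximal interval $[0,T_*)$. If
$T_*<\infty$, it is unbounded on that interval.

\subsection{Blow-Up}

\begin{Theorem}\label{thm:main}
Let $d\ge12$, $T>0$, and let $B\subset D$ be a ball. There exist $\psi_1,\psi_2\in C_c^\infty(B)$
such that the finite-energy solution of \eqref{SG} is not in $L^{15}(B\times(0,T))$. In
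particular, there is no classical solution on $[0,T]$. For $D=\R^d$ we have $T_*<T$ and
$\limsup_{t\uparrow T_*}\|u(\cdot,t)\|_{L^\infty}=\infty$.
\end{Theorem}

Theorem \ref{thm:main} follows from a more precise statement in dimension $12$. Let
\[
\alpha=\frac{19-\sqrt{73}}{12}=0.87133\ldots,\qquad\text{so that}\qquad
\alpha(1+\alpha)=\tfrac{25}6\alpha-2 .
\]

\begin{Theorem}\label{thm:profile}
Let $D=\R^{12}$ and $\varepsilon=a=1$. There are a constant $b>0$ and a nonzero radial free wave
$U^*$, which is a sum of two time-harmonic waves, with the following property. Let $N_0$ be large
enough, and set
\begin{equation}\label{scales}
A_j=bN_j^\alpha,\qquad N_{j+1}=A_jN_j,\qquad t_0=\tfrac12N_0^{-1/1.71}.
\end{equation}
Then there are smooth radial data, supported in $|x|<2t_0$, whose finite-energy solution satisfies
\[
A_j^{-1}u(x/N_j,\,t_0+t/N_j)\longrightarrow U^*(x,t)\qquad(j\to\infty)
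\]
locally uniformly on $\{t<0,\ |t|/3\le|x|\le|t|\}$.
\end{Theorem}

\begin{Remark}\label{rem:count}\rm
The exponents can be explained as follows. Let $m=(d-1)/2$. If $u$ has amplitude $A$ at scale
$1/N$, then $\sin u$ oscillates with frequency $AN$. The wave that it generates focuses with
amplitude $A^{m-1}N^{-2}$ times an oscillatory integral along a light ray. Taking this integral
to be of size one gives Tao's condition $d\ge11$. At a fold the integral has size $A^{-1/3}$. The
relation $A\approx N^\alpha$ is then preserved if $\alpha(1+\alpha)=(m-\frac43)\alpha-2$, which
has a positive root exactly when $d\ge12$. We use the smaller root, because it leaves the unwanted
waves too weak to start cascades.
\end{Remark}

\subsection{Consequences for Physics Informed Neural Networks}

\begin{Corollary}\label{cor:pinn}
The data in Theorem \ref{thm:main} can be chosen so that, for some $c>0$, every bounded function
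$u_\theta$ on $\Omega$ satisfies
\[
\int_\Omega|u_\theta-u|^2\,dx\,dt\ \ge\ c\,\big(1+\|u_\theta\|_{L^\infty(\Omega)}\big)^{-25}.
\]
\end{Corollary}

A $\tanh$ network of any depth, with width $W$ and with weights and biases bounded by $R\ge1$,
satisfies $|u_\theta|\le2WR$. Its total error in the sense of \cite{QZHD} therefore obeys
$\mathcal E(\theta)^2\ge c'(WR)^{-25}$, whatever loss and training points are used. The quadrature
constants in \cite[Theorem 4.4]{QZHD} are estimated there through $C^k$ norms of $u$ and
$u_\theta$. For our data the former are infinite, and the latter diverge along every convergent
sequence of networks.

\section{A Two-Frequency Wave That Reproduces Itself}\label{sec:wave}

From now on $d=12$, $m=\frac{11}2$, $\varepsilon=a=1$ and $\Box=\partial_t^2-\Delta$. All functions
are radial, and $r=|x|$. We shift time so that the singular point will be the origin, and we write
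functions in the coordinates
\[
s=t+r,\qquad \rho=r-t .
\]
Estimates are made on the wedge $\cW=\{\rho>0,\ -\rho/2\le s\le0\}$, where $\rho/4\le r\le\rho/2$.
The symbol $\nabla^k$ stands for any derivative of order $k$ in $(s,\rho)$.

\subsection{Radial Waves}

A direct calculation gives
\begin{align}
4(r^mf)_{s\rho}&=m(m-1)r^{m-2}f-r^m\Box f,\label{id1}\\
(r^mf_s)_\rho&=-\tfrac m2r^{m-1}f_\rho-\tfrac14r^m\Box f.\label{id2}
\end{align}
Let $w(y)$ be the probability density on $[-1,1]$ proportional to $(1-y^2)^{m-1}$, and put
\[
\cM h=\int_{-1}^1h(t+ry)\,w(y)\,dy .
\]
This is the average of the plane waves $h(t+x\cdot e)$ over unit vectors $e$. It is a free wave
with the values $h$ on the axis $r=0$, and at $(s,\rho)$ it depends only on $h|_{[-\rho,s]}$. By
Asgeirsson's mean value theorem \cite[Section 7.3]{Hor}, every smooth radial free wave in
$\{\rho<R\}$ is obtained in this way from its axis values.

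Let $J(r)=\int e^{iry}w(y)\,dy=5!\,(2/r)^5J_5(r)$, which solves $J''+\frac{2m}rJ'+J=0$. Define
\[
Z=e^{it}J(r),\qquad z(\rho)=Z(0,\rho)=e^{-i\rho/2}J(\rho/2),\qquad
Y=\rho^mz',\qquad Q=\rho^mZ_s(0,\rho).
\]
By \eqref{id2}, $Q'=-mY/\rho$. Hankel's expansion of $J_5$ \cite[Section 7.21]{Watson} gives
$|\nabla^kZ|\le C_k(1+r)^{-m}$ and, as $\rho\to\infty$,
\begin{equation}\label{hankel}
Y=\bar\kappa e^{-i\rho}+\rho^{-1}(\kappa_1+\kappa_2e^{-i\rho})+O(\rho^{-2}),\qquad
Q=\kappa+O(\rho^{-1}).
\end{equation}
Here $\kappa=|\kappa|e^{-i\pi/4}\ne0$, $\kappa_1$ and $\kappa_2$ are constants, and all derivatives
of the remainders obey the same bounds as the remainders.

\begin{Lemma}\label{lem:bessel}
The function $z'$ has no zero on $[0,\infty)$, and its argument has a negative derivative there.
The modulus $|Y|$ attains its maximum at a unique point $\rho_*$. At this point $|Y|>|\kappa|$,
$Q=-iY$ and $J(\rho_*/2)\ne0$.
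\end{Lemma}

\begin{proof}
We use the Pr\"ufer variables $J+iJ'=Ee^{-i\varphi}$, with $E>0$ and $\varphi(0)=0$. Then
\[
\varphi'=1-\frac mr\sin2\varphi,\qquad (\log r^mE)'=\frac mr\cos2\varphi .
\]
We have $\varphi'(0)=1/12$. At a first zero of $\varphi'$ we would have $\varphi''=1/r>0$, which is
impossible. Hence $\varphi'>0$. With $r=\rho/2$,
\[
z'=-\tfrac i2Ee^{-i(r+\varphi)},\qquad Z_s(0,\rho)=\tfrac i2Ee^{-i(r-\varphi)},
\]
and the first claim follows.

The local maxima of $|Y|$ occur at $\varphi=\pi/4+n\pi$, $n\ge0$. With $S=\sin2\varphi$ we have
$d\log|Y|=dS/(2(r/m-S))$. Between consecutive maxima, $S$ goes from $1$ to $-1$ and back, and $r$
is larger on the way back. So the maxima decrease strictly, and their limit is $|\kappa|$. At the
first one $\varphi=\pi/4$, which gives the remaining claims.
\end{proof}

\subsection{Two Folds on One Light Ray}

For $\xi=(c_1,c_2,\omega_1,\omega_2)\in\mathbb C^2\times(0,\infty)^2\subset\R^6$, put
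\[
U_\xi(s,\rho)=\re\sum_{l=1}^2c_lZ(\omega_ls,\omega_l\rho).
\]
We call a point $(0,\rho)$ a \emph{fold} of $U$ if $U_\rho=U_{\rho\rho}=0\ne U_{\rho\rho\rho}$
there. Suppose that $U$ is $C^4$-close to a function with two given folds. Then
$U_{\rho\rho}(0,\cdot)$ has a unique zero $\rho_l$ near each of them. At $(0,\rho_l)$ we define
\begin{equation}\label{folddata}
\mu_l=U_\rho,\quad \Phi_l=U,\quad \nu_l=U_s,\quad \tau_l=(2/U_{\rho\rho\rho})^{1/3},
\qquad \cF(U)=(\mu,\Phi,\nu)\in\R^6 .
\end{equation}
These quantities, and $\rho_l$, are locally Lipschitz functions of $U\in C^4$.

\begin{Theorem}\label{thm:wave}
There is $\xi^*$, with $c_1^*c_2^*\ne0$ and $\omega_1^*<\omega_2^*$, such that $U^*=U_{\xi^*}$ has
two distinct folds $(0,\rho_l^*)$, $\rho^*_l>0$, and the following hold.
\begin{enumerate}
\item[(i)] $\cF(U^*)=(0,\Phi^*,\omega^*)$ for some $\Phi^*\in\R^2$.
\item[(ii)] The map $\xi\mapsto\cF(U_\xi)$ has an invertible derivative at $\xi^*$.
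\item[(iii)] $U^*_\rho(0,0)\ne0$. Outside any given neighborhood of the two folds,
\[
|\partial_\rho U_\xi(0,\rho)|+|\partial_\rho^2U_\xi(0,\rho)|\ge c(1+\rho)^{-m}
\]
for some $c>0$ and all $\xi$ close enough to $\xi^*$.
\end{enumerate}
\end{Theorem}

Property (i) says that the frequencies emitted at the two folds are those of the wave itself.

\begin{proof}
\emph{Step 1: the low frequency.} For $|c|=1$ let $\phi=\re(cz)$ and $B=\rho^m\phi'=\re(cY)$.
First take $c$ with $cY(\rho_*)>0$. By Lemma \ref{lem:bessel}, $|B|$ then has its unique global
maximum at $\rho_*$. This maximum is nondegenerate because $(\arg Y)'\ne0$. For nearby $c$, the
function $|B|$ therefore has a unique and nondegenerate global maximum, at a point $\rho_0$ where
\[
B(\rho_0)>|\kappa|,\qquad |\re(cQ(\rho_0))|<\tfrac12B(\rho_0),\qquad J(\rho_0/2)\ne0 .
\]
Since $\re(cY'(\rho_0))=0$ and $Y'\ne0$, the point $\rho_0$ sweeps out an interval as $c$ varies.

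We claim that $c$ can be chosen so that the Wronskian of $\re z$, $\im z$ and $\rho\phi'$ does not
vanish at $\rho_0$. Where $J\ne0$, the first two functions are a fundamental system for
\[
\mathcal L=\partial_\rho^2+p_1\partial_\rho+p_0,\qquad
p_1=-\frac{J'}{J}(\rho/2),\qquad p_0=\tfrac14(1+p_1^2+2p_1').
\]
So it suffices that $\mathcal L(\rho\phi')\ne0$ at $\rho_0$. Differentiating $\mathcal L\phi=0$
gives $\mathcal L(\rho\phi')=2\phi''+p_1\phi'-\rho(p_1'\phi'+p_0'\phi)$. At $\rho_0$ we have
$\phi''=-m\phi'/\rho$ and $\phi'\ne0$, so this expression is $\phi'$ times
\[
-\frac{2m}\rho+p_1-\rho p_1'-(m-\rho p_1)\frac{p_0'}{p_0}.
\]
This meromorphic function does not depend on $c$. It has a pole at $0$, because $p_0$ and $p_1$
are analytic there and $p_0(0)>0$. Hence its zeros are isolated, which proves the claim.

Fix such a $c$. Choose $\rho_2^0<\rho_0<\rho_1^0$, very close to $\rho_0$, with
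$B(\rho_1^0)=B(\rho_2^0)=:\beta_0>|\kappa|$. We then have:
\begin{enumerate}
\item[(A)] The points $\rho_l^0$ are the only solutions of $|B|=\beta_0$, and $B'(\rho_l^0)\ne0$.
The numbers $Y(\rho_1^0)$ and $Y(\rho_2^0)$ are linearly independent over $\R$, and
$|\re(cQ(\rho_1^0))|<\beta_0/2$.
\item[(B)] No nontrivial combination $g$ of $\re z$, $\im z$ and $\rho\phi'$ satisfies both
$g(\rho_1^0)=g(\rho_2^0)=0$ and $(\rho^mg')(\rho_1^0)=(\rho^mg')(\rho_2^0)$.
\end{enumerate}
Indeed, if (B) failed for points tending to $\rho_0$, Rolle's theorem would give in the limit a
nontrivial combination with $g=g'=g''=0$ at $\rho_0$.

\emph{Step 2: the high frequency.} Choose $|\vartheta_0|<\pi/6$ with
$\re(cQ(\rho_1^0))+\beta_0\sin\vartheta_0=0$. We now let $(c,\lambda,\beta,\vartheta)\in\mathbb
C\times\R^3$ vary near the base point $(c,1,\beta_0,\vartheta_0)$. For large $L$ consider
\[
U=\re\big[cZ(\lambda s,\lambda\rho)+L^{m-1}\beta e^{i\vartheta}\bar\kappa^{-1}Z(Ls,L\rho)\big],
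\qquad \phi(\rho)=\re(cz(\lambda\rho)).
\]
By \eqref{hankel}, on $s=0$ and near $\rho_0$,
\[
\rho^mU_\rho=\rho^m\phi'+\beta\cos(L\rho-\vartheta)+O(L^{-1}),\qquad
L^{-1}\rho^mU_{\rho\rho}=-\beta\sin(L\rho-\vartheta)+O(L^{-1}).
\]
The remainders are still $O(L^{-1})$ after differentiation with respect to $L\rho$ or the
parameters. Choose odd integers $n_l$ with $n_l\pi/L\to\rho_l^0$. Then $U_{\rho\rho}$ has simple
zeros $\rho_l=(n_l\pi+\vartheta)/L+O(L^{-2})$. As $L\to\infty$, the quantities \eqref{folddata} at
these zeros converge, in $C^1$ with respect to the parameters, to
\begin{equation}\label{limit}
\mu_l=\phi'-\beta\rho^{-m},\qquad \Phi_l=\phi,\qquad
\nu_l=\rho^{-m}\big[\lambda^{1-m}\re(cQ(\lambda\rho))+\beta\sin\vartheta\big]
\qquad(\rho=\rho_l^0).
\end{equation}
At the base point, \eqref{limit} gives $\mu=0$ and $\nu=(0,\nu^0)$, where
$(\rho_2^0)^m\nu^0=\int_{\rho_2^0}^{\rho_1^0}mB\rho^{-1}d\rho>0$.

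First keep $\lambda=1$. In \eqref{limit}, the derivative of $(c,\beta,\vartheta)\mapsto(\mu,\nu)$
is invertible. Indeed, by (A), a variation with $\dot\mu=0$ has $(\dot c,\dot\beta)$ proportional
to $(c,\beta_0)$. If also $\dot\nu=0$, then the factor of proportionality vanishes because
$\nu^0\ne0$, and then $\dot\vartheta=0$. So for large $L$ there are parameters, tending to the base
point, for which $U$ has
\[
\mu=0,\qquad \nu=(\nu^0/L,\ \nu^0).
\]
We set $U^*=(L/\nu^0)U$. It satisfies (i) with $\omega^*=(1,L)$.

By (B), the derivative of $(c,\lambda,\beta)\mapsto(\mu,\Phi)$ in \eqref{limit} is invertible.
Varying $\vartheta$ changes only $\nu$, and has $\dot\nu_1\ne0$. The dilation
$U\mapsto U(\sigma s,\sigma\rho)$ supplies a sixth direction. It changes $\cF$ at the rate
$(\mu,0,\nu)$, which tends to $(0,0,(0,\nu^0))$. These six limiting vectors are independent, so
(ii) holds for large $L$.

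\emph{Step 3: there are no other degenerate points.} Put $\Psi=\rho^mU_\rho(0,\rho)$. As a function
of $x=L\rho$, the quantity $L^{-m}U_\rho(0,\rho)$ converges in $C^1_{\rm loc}[0,\infty)$ to
$\re(\beta_0e^{i\vartheta_0}z'(x)/\bar\kappa)$. By Lemma \ref{lem:bessel} this limit has no double
zero. Its value at $0$ is a positive multiple of $\cos(\vartheta_0-3\pi/4)\ne0$.

So if $\tilde\rho>0$ is a double zero of $\Psi$ along a sequence $L\to\infty$, then
$L\tilde\rho\to\infty$. By \eqref{hankel}, $\sin(L\tilde\rho-\vartheta)\to0$ and
$|B(\tilde\rho)|\to\beta_0$. Since $\beta_0>|\kappa|$, (A) shows that a subsequence of $\tilde\rho$
tends to one of the $\rho_l^0$, and that $\cos(L\tilde\rho-\vartheta)\to-1$. Thus $\tilde\rho$ is
one of the local minima of $\Psi$ near $\rho_l^0$, of which there is one per period $2\pi/L$. By
\eqref{hankel},
\[
\Psi(\rho+2\pi/L)-\Psi(\rho)=2\pi L^{-1}\big(B'(\rho)+o(1)\big).
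\]
The values of $\Psi$ at these minima are therefore strictly monotone. Only one of them is zero,
and it belongs to the fold.

Finally fix a large $L$. For $\xi$ near $\xi^*$ and $\rho\to\infty$,
\[
\Psi_\xi:=\rho^m\partial_\rho U_\xi(0,\rho)=\sum_lB_l\cos(\omega_l\rho+\vartheta_l)+O(\rho^{-1}).
\]
Here $B_2>B_1$ uniformly in $\xi$, again because $\beta_0>|\kappa|$. The vector
$(\Psi_\xi,\Psi_\xi'/\omega_2)$ thus has length at least $B_2-B_1-O(\rho^{-1})$. This proves (iii)
for large $\rho$, and compactness gives the rest.
\end{proof}

\section{Error Analysis of the Frequency Cascade}\label{sec:cascade}

In this section $b>0$ is fixed, $\eta>0$ is small enough, and $N_0$ is large. Constants in
$\lesssim$ and $O(\cdot)$ do not depend on $N_0$, $j$ or $\xi$. On $\R^6$ we use the maximum norm.

\subsection{Scales and Initial Data}

By \eqref{scales} and the equation for $\alpha$,
\begin{equation}\label{recur}
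A_{j+1}=A_j^{1+\alpha},\qquad A_j^{m-4/3}N_j^{-2}=b_*A_{j+1},\qquad b_*=b^{19/6-\alpha}.
\end{equation}
The $j$-th wave will have a gradient of size $g_j(\rho)=N_{j+1}\min\{1,(N_j\rho)^{-m}\}$. Define
\[
I_j=[R_j^-,R_j^+]=\{\rho:\ g_j(\rho)\ge\rho^{-1.71}\},\qquad
\bar R_0=N_0^{-1/1.71},\qquad \bar R_{j+1}=R_j^-/4 .
\]
Then $(N_jR_j^+)^{3.79}=(N_jR_j^-)^{-1.71}=A_jN_j^{-0.71}$. Since $1-0.71/\alpha=0.185\ldots$,
\begin{equation}\label{zones}
A_j^{-1/9}\le N_jR_j^-\ll1\ll N_jR_j^+\le A_j^{1/20},\qquad
I_j\subset[N_j^{-1.1},N_j^{-0.95}],\qquad 8R_j^+\le\bar R_j .
\end{equation}
In particular the intervals $I_j$ are disjoint. With $\delta=10^{-5}$, let
\[
\varpi(\rho)=\rho^{-\delta}\max\Big\{\rho^{-1.71},\ \max_jg_j(\rho)\Big\}.
\]
This function will bound the frequency of $\sin u$. Note that $\rho^\delta\varpi(\rho)$ is
nonincreasing.

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,-\frac15]$ and $\chi=1$ on $[-\frac18,\infty)$.
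For $|\xi-\xi^*|\le\eta$ put
\[
V_0=\cM\Big[\chi(t/\bar R_0)\,A_0\re\sum_lc_le^{i\omega_lN_0t}\Big].
\]
It equals $A_0U_\xi(N_0s,N_0\rho)$ for $\rho\le\bar R_0/8$. By the estimate \eqref{endpoint} in
the appendix,
\begin{equation}\label{seed}
|\nabla^kV_0|\lesssim_kA_0N_0^k(1+N_0\rho)^{-m}\qquad\text{on }\cW\cap\{\rho\le\bar R_0\}.
\end{equation}
Solve $\Box u=-\sin u$ on the rectangle $-\frac14\bar R_0\le s\le\bar R_0$,
$\frac12\bar R_0\le\rho\le2\bar R_0$, with $u=V_0$ on $\rho=\bar R_0$ and $u=0$ on
$s=-\frac14\bar R_0$. The rectangle stays away from the axis. By \eqref{id1} this is a Goursat
problem with a smooth and globally Lipschitz right-hand side, so Picard iteration gives a smooth
solution. It vanishes for $s\le-\bar R_0/5$, and we extend it by zero to smaller $s$.

Take the Cauchy data of this solution at $t=-\bar R_0/2=-t_0$. Multiply them by a radial cutoff
which equals $1$ near $\{r\le\bar R_0/2\}$ and is supported in $r<\bar R_0$. \emph{These are our
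initial data.} They are smooth and depend continuously on $\xi$.

The finite-energy solution for $t\ge-t_0$ and the Goursat solution for $t\le-t_0$ together give a
solution $u$ on $\{s\le0,\ \rho\le\bar R_0\}$. Being radial and $H^1$ in space, $u$ is continuous
in $(s,\rho,\xi)$ away from the axis. Integrating \eqref{id1} from $\rho=\bar R_0$, we get on $\cW$
\begin{equation}\label{transport}
(r^mu)_s(s,\rho)=(r^mV_0)_s(s,\bar R_0)
-\frac14\int_\rho^{\bar R_0}\big(r^m\sin u+m(m-1)r^{m-2}u\big)\,d\rho'.
\end{equation}
By induction, every $\partial_s^ku$ exists on $\cW$ and is continuous in $(s,\rho,\xi)$. No further
regularity of $u$ will be assumed.

For $I\subset(0,\bar R_0]$ let $u^I$ be the retarded solution of
$\Box u^I=-\mathbf 1_{\{s\le0,\,\rho\in I\}}\sin u$. The difference $u-V_0$ vanishes on the
characteristic surface $\rho=\bar R_0$, so extending it by zero creates no source on that surface.
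Therefore
\[
u=V_0+u^{(0,\bar R_0]}.
\]
The wave generated in the zone $I_j$ is $V_{j+1}:=u^{I_j}$.

\subsection{Bounds for Nearby and Distant Sources}

The next three lemmas are proved in the appendix.

\begin{Lemma}\label{lem:near}
On $\cW\cap\{\rho\le R\}$ we have $|u^{(0,R]}|+\rho|\partial_su^{(0,R]}|\lesssim R^7\rho^{-5}$.
\end{Lemma}

By \eqref{zones} and $A_j\le N_j$, the right-hand side satisfies
\begin{equation}\label{nearsmall}
R^7\rho^{-5}\lesssim N_j^{-2}A_j^{7/20+5/9}\le A_j^{-1}\qquad
\text{if }R\le4R_j^+\text{ and }\rho\ge R_j^-/4 .
\end{equation}

Let $\Lambda$ be convolution with the distribution $\chi_+^{-m}=t_+^{-m}/\Gamma(1-m)$. This is the
causal derivative of order $m-1$, and $\Lambda e^{i\omega t}=(i\omega)^{m-1}e^{i\omega t}$. Put
\[
\Theta_0(\omega,\rho)=\min\{\omega,\rho^{-1}\}^{m-1},\qquad
\Theta_k(\omega,\rho)=\omega^{k-1}\min\{\omega,\rho^{-1}\}^m\log(2+\omega\rho)\quad(k\ge1).
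\]

\begin{Lemma}\label{lem:far}
(a) There is a constant $\gamma>0$ such that, for $s\le0$ and $\rho<\inf I$,
\[
u^I=-\gamma\int_I\cM\big[(t+R)^{-m}\Lambda G_R\big]\,dR,\qquad
G_R(s)=(s+R)_+^{2m}\sin u(s,R).
\]
(b) Let $\ell>0$, $\omega\ge1/\ell$, and $|G|\le B_0$ on $(-\infty,0]$. Suppose that
$|G^{(k)}|\le B\omega^k$ and $|q^{(k)}|\le\ell^{-k}$ on $[-\ell,0]$ for $0\le k\le10$. Then on
$\cW\cap\{\rho\le\ell/2\}$,
\[
|\nabla^k\cM(q\,\Lambda G)|\lesssim B\,\Theta_k(\omega,\rho)+B_0\ell^{1-m-k}\qquad(0\le k\le4).
\]
\end{Lemma}

\begin{Lemma}\label{lem:reg}
Suppose that $|u_s|\le\varpi(\rho)$ on $\cW\cap\{R\le\rho\le\bar R_0\}$. Then
$|\partial_s^k\sin u|\lesssim_k\varpi(\rho)^k$ on this set for all $k$, uniformly in $R$.
\end{Lemma}

Suppose that the hypothesis of Lemma \ref{lem:reg} holds down to $\inf I$. For each $R\in I$, apply
Lemma \ref{lem:far} with $\ell=R/2$, $\omega=\varpi(R)$ and $B,B_0\approx R^{2m}$. This gives, on
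$\cW$,
\begin{equation}\label{crude}
|\nabla^ku^I|\lesssim\int_IR^m\,\Theta_k(\varpi(R),\rho)\,dR\qquad
(4\rho\le\inf I,\ \ 0\le k\le4).
\end{equation}
If $I$ is disjoint from all the $I_j$, then $\varpi(R)=R^{-1.71-\delta}$ on $I$. The number
$p=(m+1)/(1.71+\delta)$ lies in $(3.8,3.9)$. In this case, by homogeneity,
\begin{equation}\label{junk}
|\nabla^ku^I|\lesssim\int_0^\infty\omega^{-p}\,\Theta_k(\omega,\rho)\frac{d\omega}\omega
\lesssim\rho^{p+1-m-k}\le\rho^{-0.7-k}\qquad(0\le k\le4).
\end{equation}
Thus sources outside the zones, whose frequency is bounded by $\rho^{-1.71-\delta}$, produce a
gradient of size only $\rho^{-1.7}$. This gain is what keeps the unwanted waves under control.

\subsection{Bound on the Solution}

We say that $(P_j)$ holds if there is $\xi_j$, with $|\xi_j-\xi^*|\le\eta$, such that on $\cW$:
\begin{enumerate}
\item[(a)] $|\nabla V_j|\le\rho^{-1.71-\delta/2}$ for $R_j^+\le\rho\le\bar R_j$;
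\item[(b)] $V_j(s/N_j,\rho/N_j)=A_j(U_{\xi_j}+E_j)(s,\rho)$ for $\rho\le N_jR_j^+$, where
\[
|E_j|\le N_j^{-1/500},\qquad |\nabla^kE_j|\le N_j^{-1/500}(1+\rho)^{-m}\quad(1\le k\le4).
\]
\end{enumerate}
By \eqref{zones} and \eqref{seed}, $(P_0)$ holds with $\xi_0=\xi$ and $E_0=0$.

\begin{Lemma}\label{lem:sol}
Assume $(P_0),\dots,(P_j)$. Then $|u_s|\le\varpi(\rho)$ on $\cW\cap\{R_j^-\le\rho\le\bar R_0\}$.
On $\cW\cap\{\rho\in N_jI_j\}$,
\begin{equation}\label{decomp}
u(s/N_j,\rho/N_j)=A_j\tilde U_j(s,\rho)+O(A_j^{-1}),
\end{equation}
where $|\tilde U_j-U_{\xi_j}|\lesssim N_j^{-1/500}$ and
\begin{equation}\label{Utilde}
|\nabla^k(\tilde U_j-U_{\xi_j})|\lesssim N_j^{-1/500}(1+\rho)^{-m}(1+\rho^{-1})^{k-1}
\qquad(1\le k\le4).
\end{equation}
The function $\tilde U_j\in C^4$ depends continuously on $\xi$.
\end{Lemma}

\begin{proof}
We argue by induction downwards in $\rho$. Let $\rho\ge R_j^-$, and suppose that the bound on $u_s$
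is known on $[4\rho,\bar R_0]$. Put $R=\bar R_0$ if $4\rho\ge\bar R_0$, put $R=R_i^+$ if
$4\rho\in I_i$, and put $R=4\rho$ otherwise. Then $u$ is the sum of three parts.
\begin{itemize}
\item The term $u^{(0,R]}$. Its $s$-derivative is $O(1/\rho)$, by Lemma \ref{lem:near} and
\eqref{nearsmall}.
\item A term $u^I$, with $I\subset(R,\bar R_0]$ disjoint from all the zones. It satisfies
\eqref{junk}.
\item Waves $V_i$ with $i\le j$ and $\rho\le\bar R_i$. At most one of them falls under
$(P_i)$(a). Those under $(P_i)$(b) have gradient $O(g_i(\rho))$, and the sum of these bounds is
$O(\max_ig_i(\rho))$ because the scales are widely separated.
\end{itemize}
Hence $|u_s|\lesssim\rho^{\delta/2}\varpi(\rho)$. For large $N_0$ this closes the induction.

For $\rho\in I_j$ use the same splitting with $R=4R_j^+$, and let $A_j\tilde U_j$ be the rescaled
sum of the last two parts. Then \eqref{decomp} follows from \eqref{nearsmall}. The waves $V_i$ with
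$i<j$ contribute $O(A_{j-1}N_{j-1}^k)$ to $\nabla^k$. This is $O(\rho^{-0.7-k})$, because
$A_{j-1}\le N_j^{0.47}$, $N_{j-1}\le N_j^{0.54}$ and $\rho\le N_j^{-0.95}$. On $I_j$ we have
$\rho^{-0.7-k}\le\rho^{0.01}\rho^{1-k}g_j(\rho)$. Together with \eqref{junk} and $(P_j)$(b), this
gives the bounds on $\tilde U_j-U_{\xi_j}$. Continuity in $\xi$ follows by applying Lemma
\ref{lem:far} to differences.
\end{proof}

\subsection{One Step of the Cascade}

Assume $(P_0),\dots,(P_j)$. Let $\rho_l,\mu_l,\Phi_l,\nu_l,\tau_l$ be the quantities
\eqref{folddata} for $\tilde U_j$. Define $\zeta_l=A_j^{2/3}\mu_l$ and
$\xi_{j+1}=(c_1',c_2',\nu_1,\nu_2)$, where
\begin{equation}\label{next}
c_l'=b_*K_l\Ai(\tau_l\zeta_l)\,e^{iA_j\Phi_l},\qquad
K_l=2\pi i\gamma\,(i\nu_l)^{m-1}\rho_l^m|\tau_l|\ne0 .
\end{equation}

\begin{Theorem}\label{thm:step}
Fix $C_0>0$, and let $N_0$ be large enough. If $(P_0),\dots,(P_j)$ hold, $|\zeta_l|\le C_0$ and
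$|\xi_{j+1}-\xi^*|\le\eta$, then $(P_{j+1})$ holds with this $\xi_{j+1}$.
\end{Theorem}

\begin{proof}
Write $A,N,\tilde U$ for $A_j,N_j,\tilde U_j$.

\emph{Step 1: the integrals along light rays.} In this step all lengths are multiplied by $N$. Fix
$\hat\rho\ge2$ beyond both folds. Split $NI_j$ into $I^{(1)}=NI_j\cap(0,\hat\rho]$ and
$I^{(P)}=NI_j\cap(P\hat\rho/2,P\hat\rho]$, where $P=2,4,\ldots\le A^{1/20}$. Put
\[
W_P(s)=\int_{I^{(P)}}\rho^{-m}(s+\rho)_+^{2m}\sin u(s,\rho)\,d\rho .
\]
Then $|W_P|\lesssim P^{m+1}$ for all $s\le0$. On the window $-A^{-0.7}\le s\le0$, Lemmas
\ref{lem:reg} and \ref{lem:sol} give
\begin{equation}\label{Wder}
|W_P^{(k)}|\lesssim_kP^{m+1}\big(N^{2\delta}AP^{-m}\big)^k\qquad(k\ge0).
\end{equation}
We claim that on the same window
\begin{align}
&W_1=A^{-1/3}\mathcal T+O(A^{-1/3-1/60}),\qquad
|W_P|\lesssim A^{-1/2}P^{3m/2+1}\quad(P\ge2),\label{Wsize}\\
&\mathcal T(s)=\im\sum_l2\pi\rho_l^m|\tau_l|\Ai(\tau_l\zeta_l)\,e^{iA(\Phi_l+\nu_ls)}.\notag
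\end{align}
By \eqref{decomp} we may replace $\sin u$ by $\im e^{iA\tilde U}$, at the cost $O(P^{m+1}/A)$.
There are three ranges of $\rho$.

For $\rho$ below a small constant, Theorem \ref{thm:wave}(iii) and \eqref{Utilde} give
$|\tilde U_\rho|\gtrsim1$ and $|\tilde U_{\rho\rho}|\lesssim1/\rho$. One integration by parts
bounds this part of the integral by $O(1/A)$.

For the remaining $\rho$ outside small fixed neighborhoods of the folds, we have
$|\tilde U_\rho|+|\tilde U_{\rho\rho}|\gtrsim\rho^{-m}$, and the derivatives of orders one to three
are $O(\rho^{-m})$. Divide this part of $I^{(P)}$ into $O(P)$ intervals, on each of which one of
$|\tilde U_\rho|$ and $|\tilde U_{\rho\rho}|$ is $\gtrsim P^{-m}$. By integration by parts or van
der Corput's lemma, each interval contributes $O(P^m(AP^{-m})^{-1/2})$.

Near a fold, put $y=\rho-\rho_l$ and $y_0=A^{-1/3+1/120}$. For $|y|\ge y_0$ we have
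$|\tilde U_\rho|\gtrsim y^2$ and $|\tilde U_{\rho\rho}|\lesssim|y|$, since $|\mu_l|+|s|\ll y_0^2$.
Integration by parts bounds this part by $O(1/(Ay_0^2))=O(A^{-1/3-1/60})$. For $|y|\le y_0$,
\[
A\tilde U=A\Big(\Phi_l+\nu_ls+\mu_ly+\frac{y^3}{3\tau_l^3}\Big)+O\big(A(y^4+|sy|+s^2)\big),
\]
and the remainder is $O(A^{-1/40})$. Dropping it, and replacing the amplitude by $\rho_l^m$, costs
$O(y_0A^{-1/40})=O(A^{-1/3-1/60})$. Extending the integral to $y\in\R$ costs the same. The
substitution $y=\tau_lA^{-1/3}y'$ now yields Airy's integral, and \eqref{Wsize} follows.

\emph{Step 2: the generated wave.} In Lemma \ref{lem:far}(a), replace $(t+R)^{-m}$ by $R^{-m}$.
In the present scale, this approximates $V_{j+1}$ by $-\gamma N^{-2}\sum_P\cM\Lambda W_P$. By
\eqref{recur} and \eqref{next}, the principal part is
\[
-\gamma N^{-2}A^{-1/3}\cM\Lambda\mathcal T=A_{j+1}U_{\xi_{j+1}}(As,A\rho).
\]
We now multiply lengths by the further factor $A$, and write $x$ for the new $\rho$-coordinate.
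The window has length $X=A^{0.3}$. We estimate the remainder $E=E_{j+1}$ by Lemma
\ref{lem:far}(b), with $\ell=X$ and $\omega=N^{3\delta}P^{-m}\ge1/X$. Apart from the factor
$-\gamma b_*$, it consists of the following terms.
\begin{itemize}
\item $q=1$ and $G=A^{1/3}W_1-\mathcal T$, with $B\approx A^{-1/60}$.
\item $q=1$ and $G=A^{1/3}W_P$ for $P\ge2$, with $B\approx A^{-1/6}P^{3m/2+1}$.
\item The correction $(t+R)^{-m}-R^{-m}$, estimated for each $R$ separately. In the scale of Step
1 it is $O(A^{-0.7}R^{-m-1})$ times an admissible $q$. Integration over $I^{(P)}$ gives
$B,B_0\lesssim A^{1/3-0.7}P^m$, which is smaller than the values above.
\end{itemize}
In the first two cases the derivative bounds are obtained as follows. For a fixed $k\ge1/\delta$,
\eqref{Wder} gives $|G^{(k)}|\lesssim B\omega^k$, because $A^{1/3}P^{m+1}/B\le N\le N^{k\delta}$.
Interpolation with \eqref{Wsize} gives the same bound for all lower derivatives. In these cases
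$B_0\approx A^{1/3}P^{m+1}$, and the sum over $P$ is $O(A^{0.66})$.

We sum over $P$, using $(3m/2+1)/m=37/22$. For $x\le X/2$ we obtain
$|E|\lesssim N^{30\delta}A^{-1/60}$ and
\begin{equation}\label{Ebound}
|\nabla^kE|\lesssim N^{30\delta}\big[A^{-1/60}+A^{-1/6}(1+x)^{37/22}\big](1+x)^{-m}
+A^{0.66}X^{-m}\qquad(1\le k\le4).
\end{equation}

\emph{Step 3: verification of $(P_{j+1})$.} Let $x_+=N_{j+1}R_{j+1}^+$. By \eqref{recur} and
\eqref{zones}, $x_+\le A^{0.094}$. Therefore
\begin{equation}\label{margins}
A^{-1/6}x_+^{37/22}\le A^{-0.008},\qquad (X/x_+)^{3.79}\ge A^{0.78}.
\end{equation}
For $x\le x_+$, \eqref{Ebound} is thus $O(N^{30\delta}A^{-0.008}(1+x)^{-m})$. We have
$N^{30\delta}A^{-0.008}\le N^{-0.006}$, while $N_{j+1}^{-1/500}\ge N^{-0.004}$. This proves (b).

For (a), recall that $g_{j+1}(\rho)=\rho^{-1.71}$ at $\rho=R_{j+1}^+$. So it suffices to prove
\begin{equation}\label{target}
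|\nabla(U_{\xi_{j+1}}+E)|\lesssim x_+^{-3.79}x^{-1.71}\qquad(x_+\le x\le N_{j+1}\bar R_{j+1}),
\end{equation}
as the constant is then absorbed by $\rho^{-\delta/2}$. Let first $x\le X/2$. Both
$\nabla U_{\xi_{j+1}}$ and the first term of \eqref{Ebound} are $O(x_+^{-m}(x/x_+)^{-3.8})$. The
last term of \eqref{Ebound} is at most $x_+^{-3.79}X^{-1.71}$, by \eqref{margins}. For $x\ge X/2$
we use \eqref{crude} with $I=I_j$. It bounds the left-hand side of \eqref{target} by
\[
CA^{1/3}(NR_j^+)^{m+1}x^{-m}\log N\lesssim A^{0.66}x^{-m},
\]
which is again sufficient by \eqref{margins}.
\end{proof}

\section{Selection of the Initial Data and Proof of the Main Theorems}\label{sec:select}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
\emph{Choice of constants.} Let $K_l^*$ and $\tau_l^*$ be the values of $K_l$ and $\tau_l$ for
$U^*$. For $(\zeta,\vartheta)\in\R^2\times\R^2$ put
\[
\mathcal A(\zeta,\vartheta)=\big(b_*K_l^*\Ai(\tau_l^*\zeta_l)e^{i\vartheta_l}\big)_{l=1,2}.
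\]
On $(0,\infty)$ we have $\Ai>0>\Ai'$, and $\Ai$ tends to zero at infinity. So we can fix a large
$b$ and a small closed cube $\mathcal B\subset\R^4$ such that $\mathcal A$ is a diffeomorphism near
$\mathcal B$ and maps the center of $\mathcal B$ to $c^*$. Let $C_0$ bound $|\zeta|$ on
$\mathcal B$. By Theorem \ref{thm:wave}(ii) there is $\sigma\in(0,1)$ with
\[
|\cF(U_\xi)-\cF(U^*)|\ge3\sigma|\xi-\xi^*|\qquad\text{near }\xi^*.
\]
We next take $\eta$ small, put $\eta_j=\sigma^j\eta$, and finally take $N_0$ large. Since $N_j$
grows doubly exponentially, $N_j^{-1/500}/\eta_j$ is then small uniformly in $j$.

\emph{Induction.} We construct bounded open sets $\cO_0\supset\cO_1\supset\cdots$ of parameters
$\xi$ with the following properties. On $\overline{\cO_j}$, the statements $(P_0),\dots,(P_j)$
hold, and $\xi_j$ is a continuous function of $\xi$ with $|\xi_j-\xi^*|\le\eta_j$. Equality holds
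on $\partial\cO_j$, and the Brouwer degree $\deg(\xi_j,\cO_j,\xi^*)$ is nonzero.

We start with $\cO_0=\{|\xi-\xi^*|<\eta\}$. Suppose that $\cO_j$ has been constructed. By Lemma
\ref{lem:sol}, the map $\xi\mapsto(\mu,\Phi,\nu)=\cF(\tilde U_j)$ is continuous on
$\overline{\cO_j}$, and it differs from $\cF(U_{\xi_j})$ by less than $\sigma\eta_j$. So each point
within distance $2\sigma\eta_j$ of $(0,\Phi^*,\omega^*)$ is omitted on $\partial\cO_j$, and the map
has nonzero degree at that point.

Choose $n\in\mathbb Z^2$ with $|A_j\Phi^*-2\pi n|\le\pi$, and introduce the coordinates
$\zeta=A_j^{2/3}\mu$ and $\vartheta=A_j\Phi-2\pi n$. The box
\[
(\zeta,\vartheta)\in\mathcal B,\qquad |\nu-\omega^*|\le\eta_{j+1}
\]
lies within distance $\sigma\eta_j$ of $(0,\Phi^*,\omega^*)$. Let $\cO'\subset\cO_j$ be the
preimage of its interior. Then $\partial\cO'$ is mapped into the boundary of the box. By excision,
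the map $\xi\mapsto(\mathcal A(\zeta,\vartheta),\nu)$ has nonzero degree on $\cO'$ at $\xi^*$.

By \eqref{next}, $c'=\mathcal A(\zeta,\vartheta)+O(\eta)$ on $\overline{\cO'}$. Our choice of
$\eta$ makes this error, and $\eta$ itself, much smaller than the distance from $c^*$ to
$\mathcal A(\partial\mathcal B)$. On $\partial\cO'$, the linear homotopy from
$(\mathcal A(\zeta,\vartheta),\nu)$ to $\xi_{j+1}=(c',\nu)$ therefore stays at distance at least
$\eta_{j+1}$ from $\xi^*$. Put
\[
\cO_{j+1}=\{\xi\in\cO':\ |\xi_{j+1}-\xi^*|<\eta_{j+1}\}.
\]
This set has the required boundary and degree properties. Theorem \ref{thm:step} gives $(P_{j+1})$
on its closure, which completes the induction.

\emph{Conclusion.} The compact sets $\overline{\cO_j}$ are nonempty and nested, so they have a
common point $\xi$. For the corresponding data, all the $(P_j)$ hold and $\xi_j\to\xi^*$. The
intervals $N_jI_j$ exhaust $(0,\infty)$. By Lemma \ref{lem:sol},
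$A_j^{-1}u(s/N_j,\rho/N_j)\to U^*$ locally uniformly on $\cW$. Shifting the initial time from
$-t_0$ to $0$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:pinn}]
The wave $U^*$ does not vanish identically on $\cW$. So for $d=12$ there is $c_0>0$ such that, for
all large $j$,
\begin{equation}\label{levelset}
\big|\{(x,t):\ 0<t<t_0,\ |u|\ge c_0A_j\}\big|\ge c_0N_j^{-13}.
\end{equation}
For $d>12$, multiply the data by a cutoff in the additional variables $x'$ which equals $1$ for
$|x'|\le2t_0$ and vanishes for $|x'|\ge3t_0$. By finite speed of propagation, the solution agrees
with the twelve-dimensional one for $|x'|<t_0$ and $t\le t_0$. So \eqref{levelset} persists with a
smaller $c_0$.

The substitution $u((x-x_0)/a,t/\varepsilon)$, with $x_0$ the center of $B$, restores the
constants in \eqref{SG}. For large $N_0$ we have $\varepsilon t_0<T$, and the solution stays
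compactly supported in $B$ up to the time $\varepsilon t_0$. Until then it also solves the
Dirichlet problem in $D$. Since $15\alpha>13$, we have $A_j^{15}N_j^{-13}\to\infty$, and
\eqref{levelset} shows that $u\notin L^{15}$. The remaining claims of Theorem \ref{thm:main} follow
from the facts recalled in Section \ref{sec:main}.

For the corollary, take the least $j$ for which \eqref{levelset} holds and
$c_0A_j\ge2\|u_\theta\|_{L^\infty}$. By \eqref{recur},
$A_j\le C(1+\|u_\theta\|_{L^\infty})^{1+\alpha}$. Hence
\[
\int_\Omega|u_\theta-u|^2\ge cA_j^{2-13/\alpha}
\ge c\,\big(1+\|u_\theta\|_{L^\infty}\big)^{-(1+\alpha)(13/\alpha-2)},
\]
with constants that depend on the data. Finally, $(1+\alpha)(13/\alpha-2)<25$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

Global regularity fails for the Sine-Gordon equation in every dimension $d\ge12$, although the
nonlinearity is bounded and analytic and the finite-energy solution exists for all time. In these
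dimensions, the smoothness that PINN error estimates require on a prescribed time interval cannot
be deduced from the smoothness of the data.

The data are finely tuned, and we make no claim about stability. We also do not claim that $t_0$ is
the first singular time. The proof allows earlier singularities inside the light cone, and shows
that they do not disturb the cascade. The dimensions $10$ and $11$ are not covered. By the count in
Remark \ref{rem:count}, folds are too weak to sustain a cascade in dimension $11$.

\section{Appendix: Proofs of the Auxiliary Lemmas from Section \ref{sec:cascade}}\label{sec:app}

\subsection{An Endpoint Estimate}

Let $\lambda r\gtrsim1$. Suppose that $|f|\lesssim1$, that $f$ has a sixth antiderivative of size
$O(\lambda^{-6})$, and that $\|g\|_{C^6[-1,1]}\lesssim1$. Then
\begin{equation}\label{endpoint}
\Big|\int_{-1}^1f(t+ry)\,g(y)\,w(y)\,dy\Big|\lesssim(\lambda r)^{-m}.
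\end{equation}
To see this, cut off smoothly at distance $1/(\lambda r)$ from $y=\pm1$. The end pieces contribute
$O((\lambda r)^{-m})$. On the rest, six integrations by parts give
$O\big((\lambda r)^{-6}\int_{1/(\lambda r)}^\infty y^{m-7}dy\big)$, which is of the same size.

Each derivative $\nabla^k\cM h$ is a linear combination of the integrals
$\int h^{(k)}(t+ry)\,y^nw(y)\,dy$ with $n\le k$. So \eqref{endpoint} implies \eqref{seed}.

\subsection{Proof of Lemma \ref{lem:near}}

Write $e=u^{(0,R]}$. Its source $F$ satisfies $|F|\le1$ and is supported where $|t|,r\le R$. Thus
$\|F\|_{L^1_tL^2_x}\lesssim R^7$. By approximation we may assume that $F$ is smooth. The energy
inequality bounds the flux through each cone $s={\rm const}$:
\[
\int r^{2m}e_\rho^2\,d\rho\lesssim R^{14}.
\]
Since $e=0$ for $\rho\ge R$, the Cauchy--Schwarz inequality gives
$|e|\lesssim R^7\rho^{1/2-m}=R^7\rho^{-5}$ on $\cW$. Integrating \eqref{id2} from $\rho$ to $R$
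gives in the same way $|r^me_s|\lesssim R^7\rho^{-1/2}+R^{m+1}\lesssim R^7\rho^{-1/2}$.\qed

\subsection{Proof of Lemma \ref{lem:far}}

(a) The retarded fundamental solution of $\Box$ is $\frac12\pi^{-m}\chi_+^{-m}(t^2-r^2)$ for $t>0$
\cite[Section 6.2]{Hor}. For the axis point at time $t$ and a source point with coordinates
$(s,R)$, its argument is $(t-s)(t+R)$. The volume element is a positive multiple of
$(s+R)^{2m}ds\,dR$. For a smooth source and $t>-\inf I$, the homogeneity of $\chi_+^{-m}$ now gives
the axis values
\[
-\gamma\int_I(t+R)^{-m}\Lambda G_R(t)\,dR .
\]
The solution is a free wave in $\{\rho<\inf I\}$, so it is recovered there by applying $\cM$. For a
bounded source the identity follows by approximation, in the sense of distributions.

(b) Split $G=G_0+G_1$ with a cutoff at scale $\ell$, so that $G_0=0$ on $[-3\ell/4,0]$ and $G_1=0$
on $(-\infty,-\ell]$. On $[-\ell/2,0]$ the kernel of $\Lambda$ gives
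$|(\Lambda G_0)^{(k)}|\lesssim B_0\ell^{1-m-k}$. This accounts for the second term of the bound.

Extend $G_1$ to $\R$ with $|G_1^{(k)}|\lesssim B\omega^k$ for $k\le10$. By causality the extension
does not affect the result. Let $G_\lambda$, $\lambda\in2^{\mathbb Z}$, be the Littlewood--Paley
pieces of $G_1$. Then
\[
|(\Lambda G_\lambda)^{(k)}|\lesssim B\lambda^{m-1+k}\min\{1,\omega/\lambda\}^{10},
\]
and the same holds for antiderivatives, with negative $k$. For $\lambda\le1/\rho$ we use this bound
directly. For $\lambda>1/\rho$ we use \eqref{endpoint}, placing the factors that come from $q$ in
$g$. The result is
\[
|\nabla^k\cM(q\Lambda G_1)|\lesssim
B\sum_\lambda\lambda^{m-1}(\lambda+\ell^{-1})^k(1+\lambda\rho)^{-m}\min\{1,\omega/\lambda\}^{10}.
\]
Since $\ell^{-1}\le\min\{\omega,1/\rho\}$ and $m-1+k<10$, the sum is
$O(\Theta_k(\omega,\rho))$.\qed

\subsection{Proof of Lemma \ref{lem:reg}}

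Fix an integer $K$ with $\delta(K-1)>m$. Let $X=\sup|\partial_s^Ku|/\varpi^K$ over the set in
question. It is finite by \eqref{transport}. Put $H=(1+X)^{1/(K-1)}$. Since $1/\varpi\le\rho/2$, we
can interpolate between $u_s$ and $\partial_s^Ku$ on $s$-intervals of length $1/\varpi$. With the
chain rule this gives
\begin{equation}\label{interp}
|\partial_s^ku|+|\partial_s^k\sin u|\lesssim\varpi^kH^{k-1}\qquad(1\le k\le K).
\end{equation}
By \eqref{seed} and Lemma \ref{lem:near}, $|u|\lesssim\rho^{-m}\le(\rho\varpi)^{K-1}$.

Differentiate \eqref{transport} $K-1$ times in $s$. The integrand is then
$O(\rho^{m-2}\varpi^{K-1}H^{K-2})$. Because $\rho^\delta\varpi$ is nonincreasing and
$\delta(K-1)>m$, the integral is $O(\rho^{m-1}\varpi^{K-1}H^{K-2})$. By \eqref{seed}, the boundary
term is $O(A_0N_0^{K-m})$. Since $\varpi(\bar R_0)\ge N_0$ and $A_0\le(N_0\bar R_0)^m$,
\[
A_0N_0^{K-m}\le\bar R_0^m\,\varpi(\bar R_0)^K\le\rho^m\varpi(\rho)^K .
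\]
On the left-hand side, the terms of $\partial_s^K(r^mu)$ in which a derivative falls on $r^m$ are
$O(\rho^m\varpi^KH^{K-2})$. Altogether $H^{K-1}=1+X\lesssim H^{K-2}$, so $H\lesssim1$. As $K$ can be
arbitrarily large, the lemma follows from \eqref{interp}.\qed

\begin{thebibliography}{99}
\bibitem{BvW} P.~Brenner and W.~von Wahl. Global classical solutions of nonlinear wave equations.
{\em Math. Z.}, 176:87--121, 1981.
\bibitem{CIP} M.~Cadiot, A.~D. Ionescu and S.~Palasek. Finite-time blow-up for the real-valued
defocusing energy-supercritical NLW. arXiv:2610.06678, 2026.
\bibitem{DJM} T.~De Ryck, A.~D. Jagtap and S.~Mishra. Error estimates for physics-informed neural
networks approximating the Navier--Stokes equations. {\em IMA J. Numer. Anal.}, 44:83--119, 2024.
\bibitem{Hor} L.~H\"ormander. {\em The Analysis of Linear Partial Differential Operators I}.
Springer, second edition, 1990.
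\bibitem{Ludwig} D.~Ludwig. Uniform asymptotic expansions at a caustic.
{\em Comm. Pure Appl. Math.}, 19:215--250, 1966.
\bibitem{MZ} F.~Merle and H.~Zaag. Stability of the blow-up profile for equations of the type
$u_t=\Delta u+|u|^{p-1}u$. {\em Duke Math. J.}, 86:143--195, 1997.
\bibitem{MM} S.~Mishra and R.~Molinaro. Estimates on the generalization error of physics-informed
neural networks for approximating PDEs. {\em IMA J. Numer. Anal.}, 43:1--43, 2023.
\bibitem{Pecher} H.~Pecher. $L^p$-Absch\"atzungen und klassische L\"osungen f\"ur nichtlineare
Wellengleichungen I. {\em Math. Z.}, 150:159--183, 1976.
\bibitem{QZHD} Y.~Qian, Y.~Zhang, Y.~Huang and S.~Dong. Error analysis of physics-informed neural
networks for approximating dynamic PDEs of second order in time. arXiv:2303.12245, 2023.
\bibitem{RPK} M.~Raissi, P.~Perdikaris and G.~E. Karniadakis. Physics-informed neural networks: a
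deep learning framework for solving forward and inverse problems involving nonlinear partial
differential equations. {\em J. Comput. Phys.}, 378:686--707, 2019.
\bibitem{SWZ1} F.~Shao, D.~Wei and Z.~Zhang. On blow-up for the supercritical defocusing nonlinear
wave equation. arXiv:2405.19674, 2024.
\bibitem{SWZ2} F.~Shao, D.~Wei and Z.~Zhang. On blow-up for the supercritical defocusing nonlinear
scalar wave equation. arXiv:2610.19757, 2026.
\bibitem{Sogge} C.~D. Sogge. {\em Lectures on Non-Linear Wave Equations}. International Press,
second edition, 2008.
\bibitem{Tao} T.~Tao. Finite time blowup for high dimensional nonlinear wave systems with bounded
smooth nonlinearity. arXiv:1603.01908, 2016.
\bibitem{Watson} G.~N. Watson. {\em A Treatise on the Theory of Bessel Functions}. Cambridge
University Press, second edition, 1944.
\bibitem{ZMM} M.~Zeinhofer, R.~Masri and K.-A. Mardal. A unified framework for the error analysis
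of physics-informed neural networks. arXiv:2311.00529, 2023.
\end{thebibliography}

\end{document}
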